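# Optimal Rates for Bandit Optimization of Strongly Convex Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** In bandit optimization, a learner pulls $K$ arms for $T$ rounds and is judged by an unknown convex loss of the frequencies with which it pulled them. Pulling an arm more often reveals that coordinate of the gradient more accurately. For smooth, strongly convex losses whose optimal frequencies are all at least $\eta$, Berthet and Perchet (2017) proved an error bound of order $K/(\eta^4T)$, up to logarithms. Their lower bound has order $K^2/T$, and they left the optimal rate open. We determine it. For fixed curvature and noise parameters, i.i.d. sub-Gaussian observations, $0\le\eta\le 1/(2K)$ and $T\ge K$, the minimax error is
$$\Theta\Big(\min\Big\{\frac{K}{\eta T},\ \frac{K}{T^{2/3}},\ \sqrt{\frac KT}\Big\}\Big).$$
Under their more general gradient feedback, and for large $T\ge K^2$, the same formula holds with $T/\log T$ in place of $T$. It is then attained by an algorithm that knows only the noise level. In particular, strong convexity alone yields the rate $T^{-2/3}$, and no better.

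## 1 Introduction

The classical multi-armed bandit has a loss that is linear in the number of pulls of each arm, so its oracle plays a single arm. In experimental design, portfolio selection and regularized decision making, the loss is a convex function of the pull frequencies, and the oracle plays a mixture.

This paper studies the *bandit optimization* model that Berthet and Perchet [3] introduced for such problems. The learner wants to minimize $L(p_T)$, where $p_T$ is the vector of pull frequencies after $T$ rounds and $L$ is unknown. It sees noisy gradients of $L$ at the current frequencies. After $N_j$ pulls of arm $j$, coordinate $j$ is accurate to about $N_j^{-1/2}$. Pulls cannot be undone.

For smooth convex losses, the Upper-Confidence Frank–Wolfe algorithm of [3] has error $O(\sqrt{K\log T/T})$. Suppose that $L$ is also $\mu$-strongly convex and $C$-smooth, with its minimizer at distance $\eta$ from the boundary of the simplex. Then [3, Section 4.2] gives the bound
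$$O\Big(\frac{K\log^2T}{\mu\eta^2T}+\Big(\frac1{\mu\eta^3}+C\Big)\frac{\log T}{T}+\frac{K}{\mu^2\eta^4T}\Big).$$
Since $\eta\le1/K$, this is at best of order $K^5/T$, against a lower bound of order $K^2/T$. The optimal rate is posed as an open question in [3, Section 5.2]. Moreover, the bound is vacuous as $\eta\to0$. To our knowledge, nothing better than $T^{-1/2}$ was known uniformly over strongly convex losses.

Our answer starts from an idea of Vaze and Hanawal [12] on continuous-time bandits with sampling costs. In their single-arm problem, sampling an arm of mean $\theta$ at frequency $x$ earns $T(\theta x-\lambda x^2)$. The frequency is both the quantity being optimized and the rate at which $\theta$ is learned. A learner therefore either samples enough to find the scale of $\theta$ and pays the quadratic cost, or samples too little to know the right frequency. They argue that this makes the regret scale as $1/\theta$.

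Their payoff is a strongly concave function of a frequency, and its maximizer lies at distance $\theta/(2\lambda)$ from the boundary. This suggests that an arm with optimal frequency $\eta$ should cost $1/\eta$ in bandit optimization. Ignoring the arm costs $\eta^2T$, and the smaller of these two costs is at most $T^{1/3}$. We prove that this picture is correct arm by arm, even when the loss is unknown and couples all the arms.

**Our contributions.**

1. For gradient feedback, we give an algorithm, KOS, that needs no knowledge of $T$, $\mu$, $C$ or $\eta$. For fixed curvature and noise, its error is
$$O\Big(\min\Big\{\frac{K\log T}{\eta T},\ K\Big(\frac{\log T}{T}\Big)^{2/3},\ \sqrt{\frac{K\log T}{T}}\Big\}\Big).$$
It also has an instance-dependent bound for minimizers on any face of the simplex (Theorem 3). We prove a lower bound that matches all three terms, including the logarithms (Theorem 4).

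2. For the parametric model of [3], in which pulls return i.i.d. samples, we prove matching bounds without logarithms (Theorems 5 and 6). At $\eta=1/(2K)$ and large $T$ the rate is $K^2/T$, which closes the gap between $K^2$ and $K^5$.

### 1.1 Related Works

**Losses of the pull frequencies:** Agrawal and Devanur [1] obtain $T^{-1/2}$ rates for concave rewards of averaged outcomes. Other objectives of the allocation are studied in [5, 6]. Besides interior minimizers, [3] obtains fast rates for minimizers at a vertex with positive gaps. It also has a $T^{-2/3}$ lower bound, but only for a modified feedback in which a pull informs about a different arm. Fontaine, Berthet and Perchet [7] apply [3] to regularized contextual bandits. They inherit the factor $\eta^{-4}$ and control it with a margin condition.

**Regularized bandits:** Fast rates are known for KL regularization [10], for families of $f$-divergences [13], and for strongly convex regularizers under a coverage assumption [11]. There the nonlinear part of the objective is known, and each round's policy is charged separately. Here the whole loss may be unknown, and it is evaluated at the accumulated frequencies.

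**Sampling frequency as a decision:** We take the tradeoff described above from [12], but use none of its theorems. A related slowdown, caused by small optimal frequencies, occurs in stratified sampling [4].

**Techniques:** Inertia is a familiar device in learning in games [9]. Our square-root potential and self-bounding steps resemble those used with the Tsallis entropy [14]. Section 4 combines a bonus in the spirit of MOSS [2], tracking [8] and pre-sampling [3, 7]. The lower bounds use Assouad's method.

## 2 The Model

There are $K\ge2$ arms, and $\mathcal P$ is the probability simplex in $\mathbb R^K$. One arm is pulled in each round. Let $N_j(t)$ be the number of pulls of arm $j$ in the first $t$ rounds, and let $p_t=N(t)/t$. Norms are Euclidean, $1/0=\infty$, and $c$ denotes a positive universal constant that may change between lines.

The loss $L$ is continuously differentiable near $\mathcal P$. For some $\mu\ge0$, $C$ and $G$, all $p,p'\in\mathcal P$ and all arms $i,j$, it satisfies
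$$L(p')\ge L(p)+\langle\nabla L(p),p'-p\rangle+\tfrac\mu2\|p'-p\|^2,\tag{1}$$
$$\|\nabla L(p)-\nabla L(p')\|\le C\|p-p'\|,\qquad \nabla_iL(p)-\nabla_jL(p)\le G.\tag{2}$$
Let $q$ minimize $L$ over $\mathcal P$, and put $\rho(p)=L(p)-L(q)\in[0,G]$. The **error** of an algorithm is $r(T)=\mathbb E\,\rho(p_T)$.

We consider both kinds of feedback defined in [3].

**Gradient feedback.** After round $t$ the learner receives a vector $\hat g_t$ such that, for every $j$ and $\delta\in(0,1)$,
$$\mathbb P\Big(|\hat g_{t,j}-\nabla_jL(p_t)|>\sigma\sqrt{\log(t/\delta)/N_j(t)}\Big)\le\delta.\tag{3}$$
The noise may be biased and dependent across rounds. It cannot depend on the learner's future random draws.

**Sample feedback.** Here $L=L_\theta$ belongs to a known family $(L_\vartheta)_{\vartheta\in\mathbb R^K}$ of continuously differentiable functions with
$$|\nabla_jL_\vartheta(p)-\nabla_jL_{\vartheta'}(p)|\le|\vartheta_j-\vartheta'_j|.\tag{4}$$
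Pulls of arm $j$ return i.i.d. $\sigma$-sub-Gaussian samples with mean $\theta_j$.

The *gap* of arm $j$ is $\Delta_j=\nabla_jL(q)-\min_i\nabla_iL(q)$. Optimality of $q$ gives $q_j\Delta_j=0$. We call $m_j=\mu q_j+\Delta_j$ the *margin* of arm $j$. It plays the role of the mean in the single-arm problem of [12].

**Proposition 1.** *For every $p\in\mathcal P$,*
$$\rho(p)\ge\sum_j\big[\Delta_jp_j+\tfrac\mu2(p_j-q_j)^2\big].\tag{5}$$
*If $\mu>0$, then for all $a>0$ and $x\ge0$,*
$$a\,|\sqrt x-\sqrt{q_j}|-\Delta_jx-\tfrac\mu4(x-q_j)^2\le\omega_j(a):=\min\big\{a^2/m_j,\ (a^4/\mu)^{1/3}\big\}.\tag{6}$$

**Proof:** Inequality (5) is (1) at $q$, because $\langle\nabla L(q),p-q\rangle=\sum_j\Delta_jp_j$.

For (6), let $d=|x-q_j|$. We have $|\sqrt x-\sqrt{q_j}|\le\sqrt d$ and $a\sqrt d-\mu d^2/4\le\frac34(a^4/\mu)^{1/3}$. If $q_j>0$, we also have $|\sqrt x-\sqrt{q_j}|\le d/\sqrt{q_j}$ and $ad/\sqrt{q_j}-\mu d^2/4\le a^2/(\mu q_j)$. If $q_j=0$, then $a\sqrt x-\Delta_jx\le a^2/(4\Delta_j)$. $\square$

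For $\mu>0$, $C\ge\mu$, $G\ge2\mu$ and $0\le\eta\le1/(2K)$, let $\mathcal L_\eta$ be the class of losses satisfying (1), (2) and $\min_jq_j\ge\eta$. Thus $\mathcal L_0$ places no restriction on the minimizer. Our rates are expressed through
$$\Psi(\nu)=\min\Big\{\frac{K\nu^2}{\mu\eta T},\ \frac{K\nu^{4/3}}{\mu^{1/3}T^{2/3}},\ \nu\sqrt{\frac KT}\Big\}.$$

**Remark 2.** In [3], $\eta$ bounds the distance from $q$ to the boundary of $\mathcal P$. This distance is within a factor $\sqrt2$ of $\min_jq_j$. Some restriction like $\eta\le1/(2K)$ is needed for lower bounds, since $\eta=1/K$ forces $q$ to be uniform.

## 3 Bandit Optimization with Gradient Feedback

### 3.1 Algorithm KOS

**Algorithm KOS (keep or switch):** Pull each arm once. After each round $t\ge K$, do the following.

1. Set $s_t=\sigma\sqrt{3\log t}$ and $b_j=s_t/\sqrt{N_j(t)}$.
2. Let $I$ be an arm minimizing $\hat g_{t,j}-b_j$.
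3. Draw $J\sim p_t$, that is, take the arm of a uniformly random past round.
4. If $\hat g_{t,J}-3b_J\le\hat g_{t,I}-b_I$, pull $J$ (**keep**). Otherwise pull $I$ (**switch**).

The algorithm of [3] always pulls the optimistic arm $I$. Charging each such pull its confidence width leads to an error of order $\sqrt{K/T}$. KOS instead maintains its current frequencies unless it has clear evidence against them. Noise is then charged to the mismatch $|p_{t,j}-q_j|$, and strong convexity pays for this mismatch through (6).

**Theorem 3.** *Let $T\ge K$, $s=s_T$ and $\Gamma=C\log T+K(G+s)$. Under gradient feedback, KOS satisfies all of the following.*

*(a) For every $\mu\ge0$, $\ T\,r(T)\le c\,(s\sqrt{KT}+\Gamma)$.*

*(b) If $\mu>0$, then with $\Lambda_j=\log T$ for $q_j>0$ and $\Lambda_j=1$ for $q_j=0$,*
$$T\,r(T)\le c\sum_j\min\Big\{\frac{\Lambda_js^2}{m_j},\ \Big(\frac{s^4T}{\mu}\Big)^{1/3}\Big\}+c\,\Gamma.$$

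*(c) If $\mu>0$ and $\min_jq_j\ge\eta>0$, then with $A=\sum_js^2/(\mu q_j)$,*
$$T\,r(T)\le c\,\big(\sqrt{C/\mu}\,A+\Gamma\big).$$
*Moreover, $T\,r(T)\le cA$ for all $T\ge T_0(K,\mu,\eta,C,G,\sigma)$.*

*(d) If $\mu\ge0$ and $q$ puts all its mass on arm $i$, then $\ T\,r(T)\le c\sum_{j\ne i}s^2/\Delta_j+c\,\Gamma$.*

Part (b) gives error $O((\log T/T)^{2/3})$ for every strongly convex loss. It gives $O(\log^2T/T)$ whenever all margins are positive, whichever face contains $q$. Part (d) removes the factor $1+CK/\min_{j\ne i}\Delta_j$ from the vertex bound of [3, Section 4.1]. The theorems are proved in the appendices.

### 3.2 Lower Bound

**Theorem 4.** *Let $T\ge\max\{16,K^2,(\mu/\sigma)^4\}$. For every algorithm there are a quadratic loss in $\mathcal L_\eta$ and a feedback satisfying (3) such that*
$$r(T)\ge c\min\big\{\Psi(\sigma\sqrt{\log T}),\ \mu\big\}.$$

The proof applies the dichotomy of [12] to many arms at once. An arm's optimal frequency is close to either $\eta$ or $\eta+a$. Distinguishing the two cases takes about $(\mu a)^{-2}$ pulls. If this exceeds $T(\eta+a)$, the learner cannot find out which case holds without having already oversampled the arm. The logarithm appears because (3) permits a bias of order $\sqrt{\log t/N_j(t)}$.

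## 4 Bandit Optimization with Sample Feedback

### 4.1 Upper Bound: Algorithm Track

Independent samples allow us to remove the logarithms. The algorithm now uses $T$, $\mu$, $\eta$ and $\sigma$. Let $\hat\theta$ be the current vector of sample means, and set
$$n^\star=\min\big\{T/K,\ (\sigma T/\mu)^{2/3}\big\},\quad n_0=\lceil n^\star\rceil,\quad\tau=\frac{\sigma}{\sqrt{n_0}},\quad b(n)=\tau\Big(\frac{n_0}{n}\Big)^{3/4}.$$

**Algorithm Track:**

- If $\eta T\ge n_0$, pull each arm $\lfloor\eta T\rfloor$ times. Let $v$ minimize $L_{\hat\theta}$ over $\{v\in\mathcal P:\min_jv_j\ge\eta\}$. Continue pulling until each arm $j$ has $\lfloor Tv_j\rfloor$ pulls.
- If $\eta T<n_0$, pull each arm once and set $U=0\in\mathbb R^K$. For $k=1,\dots,T-K$, let $v_k$ minimize $L_{\hat\theta}(v)-\sum_jb(N_j)v_j$ over $\mathcal P$. Add $v_k$ to $U$, and pull arms until $N_j=\lfloor U_j\rfloor+1$ for all $j$.

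Both branches use at most $T$ pulls. Any remaining rounds are filled arbitrarily.

**Theorem 5.** *Under sample feedback, for $T\ge K$ and $L_\theta\in\mathcal L_\eta$, Track satisfies*
$$r(T)\le c\,\Psi(\sigma)+c\,K(G+\sigma)/T.$$

The smoothness constant $C$ does not enter this bound.

### 4.2 Lower Bound

**Theorem 6.** *Let $T\ge K$. Consider the family $L_\vartheta(p)=\frac\mu2\|p\|^2-\langle\vartheta,p\rangle$ with Gaussian samples of variance $\sigma^2$. For every algorithm there is a $\theta$ with $L_\theta\in\mathcal L_\eta$ and $r(T)\ge c\min\{\Psi(\sigma),\mu\}$.*

The four theorems together give the minimax rate. The worst case below is over losses in $\mathcal L_\eta$ and admissible noise. For sample feedback it is also over the known family.

**Corollary 7.** *Fix $\sigma,\mu>0$, $C\ge\mu$ and $G\ge2\mu$. Uniformly over $K\ge2$ and $0\le\eta\le1/(2K)$, the minimax error is*
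$$\Theta\Big(\min\Big\{\frac{K}{\eta T'},\ \frac{K}{T'^{2/3}},\ \sqrt{\frac K{T'}}\Big\}\Big).$$
*For sample feedback, $T'=T$ and $T\ge K$. For gradient feedback, $T'=T/\log T$ and $T$ is as in Theorem 4.*

**Proof:** In both cases $T'\ge K$, so the displayed minimum lies between $K/T'$ and $1$. The additive terms in Theorem 3(a)–(c) and Theorem 5 contribute $O(K/T')$ to the error. The truncation at $\mu$ in Theorems 4 and 6 costs only a constant factor. $\square$

## 5 Conclusions

The minimax error of strongly convex bandit optimization has three regimes, and we have identified each up to constants in $K$, $T$ and $\eta$. The dependence on $\eta$ is $1/\eta$, and the rate saturates at $T^{-2/3}$ near the boundary.

Two finer questions remain. Under gradient feedback, in the regime $K/(\eta T')$ and for $T<T_0$, our bounds differ by a factor $\min\{\sqrt{C/\mu},\log T\}$, which matters only if the condition number grows. We also do not know whether the logarithm-free rate of Theorem 5 can be reached without knowing $\mu$ and $\eta$.

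## A Preliminaries for Theorem 3

Fix $t\ge K$ and write $p=p_t$, $g=\nabla L(p)$, $\hat g=\hat g_t$ and $\rho_t=\rho(p)$. Let $\mathbb E_t$ condition on the history up to and including $\hat g_t$. Let $v\in\mathcal P$ be the conditional law of the next arm. For $j\ne I$, $v_j$ equals $p_j$ if $j$ would be kept, and $0$ otherwise. Also $v_I\ge p_I$.

Let $B_t$ be the indicator that $|\hat g_j-g_j|>b_j$ for some $j$. Taking $\delta=t^{-2}$ in (3) gives $\mathbb EB_t\le K/t^2$. Hence $\sum_{t\ge K}\mathbb EB_t\le2$.

**Lemma 8.** *If $B_t=0$, then for every $y\in\mathcal P$,*
$$\langle g,v-y\rangle\le2\sum_jb_j\Big[v_j-y_j+\min\{|p_j-y_j|,\ |v_j-y_j|\}\Big].$$

**Proof:** Let $g^\circ=\hat g_I-b_I$, and for $x\ge0$ define
$$f_j(x)=(\hat g_j-2b_j-g^\circ)x+b_j|x-p_j|.$$
To the right of $p_j$, its slope is $\hat g_j-b_j-g^\circ\ge0$, with equality for $j=I$. To the left of $p_j$, its slope is $\hat g_j-3b_j-g^\circ$, which is nonpositive exactly when $j$ would be kept. Thus $v_j$ minimizes $f_j$.

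Sum the inequalities $f_j(v_j)\le f_j(y_j)$. The terms in $g^\circ$ cancel, and replacing $\hat g$ by $g$ costs at most $\sum_jb_j|v_j-y_j|$. Therefore
$$\langle g,v-y\rangle\le\sum_jb_j\big[2(v_j-y_j)+|v_j-y_j|+|p_j-y_j|-|v_j-p_j|\big].$$
By the triangle inequality, the last three terms in the bracket total at most $2\min\{|p_j-y_j|,|v_j-y_j|\}$. $\square$

Let $S=\{j:q_j>0\}$ and $\epsilon_t=s_t/\sqrt t$, so that $b_j=\epsilon_t/\sqrt{p_j}$. Define
$$h_j(t)=|\sqrt{p_{t,j}}-\sqrt{q_j}|,\qquad H_t=\sum_{j\in S}h_j(t),\qquad D_t=\langle g,p-q\rangle-\rho_t.$$
Cauchy–Schwarz gives $\sum_jh_j(t)\le2\sqrt K$, and (1) gives $D_t\ge\frac\mu2\|p-q\|^2$.

Let $R(n)=1+\frac12\sum_{i=1}^{n-1}i^{-1/2}$, which satisfies $\sqrt n\le R(n)\le\sqrt n+1$. Set $w_j=4$ for $j\in S$ and $w_j=8$ otherwise. Our potential is
$$W_t=t\rho_t-s_{t-1}\sum_jw_jY_j(t),\qquad Y_j(t)=R(N_j(t))-\sqrt{tq_j}.$$
We have $-\sqrt t\,h_j(t)\le Y_j(t)\le\sqrt t\,h_j(t)+1$ for all $j$, and $Y_j(t)\ge0$ for $j\notin S$. Hence
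$$t\rho_t\le W_t+8s_t\sqrt t\sum_jh_j(t)+8Ks_t,\tag{7}$$
$$W_t/t\le\rho_t+4\epsilon_tH_t.\tag{8}$$
Also $\sum_jw_jY_j(K)\ge4\sum_j(1-\sqrt{Kq_j})\ge0$, so $W_K\le KG$.

**Lemma 9.** *With $\zeta_t=C/t+(G+2s_t)B_t$,*
$$\mathbb E_t[W_{t+1}-W_t]\le-D_t+14\epsilon_tH_t+\zeta_t.\tag{9}$$
*If $S$ contains every arm, $B_t=0$ and $2q-p\in\mathcal P$, then*
$$\mathbb E_t[W_{t+1}-W_t]\le-\rho_t-D_t+22\epsilon_tH_t+\zeta_t.\tag{10}$$

**Proof:** Pulling arm $i$ gives $p_{t+1}-p=(e_i-p)/(t+1)$, where $e_i$ is the $i$-th basis vector. Since $\|e_i-p\|^2\le2$, smoothness yields
$$\mathbb E_t[(t+1)\rho_{t+1}-t\rho_t]\le\rho_t+\langle g,v-p\rangle+\frac Ct=-D_t+\langle g,v-q\rangle+\frac Ct.\tag{11}$$
Put $u_j=2b_j(v_j-q_j+|p_j-q_j|)$ for $j\in S$, and $u_j=4b_jv_j$ otherwise. Then
$$\langle g,v-q\rangle\le\sum_ju_j+(G+2s_t)B_t.\tag{12}$$
For $B_t=0$ this follows from Lemma 8 with $y=q$. For $B_t=1$ it follows from $\langle g,v-q\rangle\le G$ and $\sum_ju_j\ge-2\sum_jb_jp_j\ge-2s_t$.

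The definition of $Y_j$ gives
$$s_t\,\mathbb E_t[Y_j(t+1)-Y_j(t)]\ge\tfrac12\big(b_jv_j-\epsilon_t\sqrt{q_j}\big).$$
Consequently $u_j-w_js_t\mathbb E_t[Y_j(t+1)-Y_j(t)]$ is at most $0$ for $j\notin S$. For $j\in S$ it is at most
$$2\epsilon_t\Big(\frac{|p_j-q_j|-q_j}{\sqrt{p_j}}+\sqrt{q_j}\Big)=\begin{cases}2\epsilon_th_j(t),&p_j\le q_j,\\[2pt] 2\epsilon_th_j(t)\big(1+2\sqrt{q_j/p_j}\big),&p_j>q_j.\end{cases}$$
Both values are at most $6\epsilon_th_j(t)$.

It remains to account for the growth of $s_t$. For $t\ge2$,
$$s_t-s_{t-1}\le\frac{s_t^2-s_{t-1}^2}{s_t}=s_t\,\frac{\log(t/(t-1))}{\log t}\le\frac{2s_t}{t}.$$
Thus $-(s_t-s_{t-1})\sum_jw_jY_j(t)\le8\epsilon_tH_t$. Adding these bounds to (11) and (12) proves (9).

For (10), apply Lemma 8 with $y=2q-p$. Since $\langle g,q-p\rangle\le-\rho_t$,
$$\langle g,v-q\rangle=\langle g,v-y\rangle+\langle g,q-p\rangle\le\sum_j\big[u_j+4b_j(p_j-q_j)_+\big]-\rho_t.$$
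Here $4b_j(p_j-q_j)_+\le8\epsilon_th_j(t)$. Use this inequality in place of (12). $\square$

## B Proof of Theorem 3

Sums over $t$ run from $K$ to $T-1$ unless stated otherwise. Since $KG+\sum_t\mathbb E\zeta_t\le c\Gamma$, inequality (9) gives
$$\mathbb EW_T\le\mathbb E\sum_t\big(14\epsilon_tH_t-D_t\big)+c\Gamma.\tag{13}$$

**Part (a).** Insert $D_t\ge0$, $\sum_jh_j(t)\le2\sqrt K$ and $\sum_t\epsilon_t\le2s\sqrt T$ into (13) and (7).

**Part (b).** Gaps vanish on $S$, so (6) gives, for every $a>0$,
$$aH_t-\tfrac12D_t\le\sum_{j\in S}\omega_j(a).\tag{14}$$
Hence $\mathbb EW_T\le\sum_{j\in S}\sum_t\omega_j(14s/\sqrt t)+c\Gamma$, and
$$\sum_t\omega_j(14s/\sqrt t)\le c\min\big\{s^2\log T/m_j,\ (s^4T/\mu)^{1/3}\big\}.$$
To pass from $W_T$ to the error, double (7) and subtract $T\rho_T$. Proposition 1 then gives
$$T\rho_T\le2W_T+T\sum_j\omega_j(16\epsilon_T)+16Ks.\tag{15}$$
Since $T\omega_j(16\epsilon_T)\le256\min\{s^2/m_j,(s^4T/\mu)^{1/3}\}$, part (b) follows.

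**Part (c), every $T$.** Let $\kappa=C/\mu\ge1$, $d=\|p-q\|$ and $\phi(z)=\rho(q+z(p-q))$. All gaps vanish, so $\phi'(0)=0$. The function $\phi'$ is Lipschitz, with $0\le\phi''\le Cd^2$ almost everywhere. Therefore
$$\rho_t=\int_0^1(1-z)\phi''(z)\,dz,\qquad D_t=\int_0^1z\,\phi''(z)\,dz.$$
Split the first integral at $\kappa^{-1/2}$ and use $Cd^2\le2\kappa D_t$. This gives
$$\rho_t\le\kappa^{-1/2}Cd^2+\sqrt\kappa\,D_t\le3\sqrt\kappa\,D_t.$$
With $\gamma=1/(6\sqrt\kappa)$, inequality (8) now yields $\gamma W_t/t\le\frac12D_t+\epsilon_tH_t$. By (9) and (14),
$$\mathbb E_tW_{t+1}\le\Big(1-\frac\gamma t\Big)W_t-\frac{D_t}2+15\epsilon_tH_t+\zeta_t\le\Big(1-\frac\gamma t\Big)W_t+\frac{225A}{t}+\zeta_t.$$
Induction gives $\mathbb EW_T\le225A/\gamma+KG+\sum_t\mathbb E\zeta_t$. The first bound of (c) follows from (15).

**Part (c), large $T$.** In this part, constants in $O(\cdot)$ may depend on $K,\mu,\eta,C,G,\sigma$. Let $F_t$ be the event $\|p_t-q\|>\eta$. We first show that $\mathbb P(F_t)=O(t^{-3/2})$.

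Let $M_t=\sum_{n=K}^{t-1}(W_{n+1}-\mathbb E_nW_{n+1})$. Given the past, the $K$ possible values of $W_{n+1}$ differ by at most $G+4s_n$, which bounds the increments of this martingale. By (9) and (7),
$$t\rho_t\le M_t+(G+2s_t)\sum_{n<t}B_n+O(\sqrt{t\log t}).$$
On $F_t$ the left side exceeds $t\mu\eta^2/2$. For large $t$, this forces $M_t\ge t^{3/4}$ or $\sum_{n<t}B_n\ge2t^{3/4}$.

The first event has probability $O(t^{-3/2})$ by the Azuma–Hoeffding inequality. The second implies $\sum_{n>t^{3/4}}B_n\ge t^{3/4}$. This last sum has mean $O(t^{-3/4})$, so Markov's inequality proves the claim.

Outside $F_t$ we have $2q-p_t\in\mathcal P$. Use (10) when $F_t$ fails and $B_t=0$. Otherwise use (9) and $\rho_t\le G$. In every round,
$$\mathbb E_t[W_{t+1}-W_t]\le-\rho_t-D_t+22\epsilon_tH_t+\zeta_t+G(B_t+\mathbf 1_{F_t}).$$
Together with (8), and (14) for $a=26\epsilon_t$, this gives
$$\mathbb EW_{t+1}\le\Big(1-\frac1t\Big)\mathbb EW_t+\frac{676A+C}{t}+O(t^{-3/2}).$$
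Multiply by $t$ and telescope to obtain $\mathbb EW_T\le676A+O(1)$. By (15), $T\,r(T)\le cA+O(s)$. Since $A\ge s^2/\mu$ and $s\to\infty$, the term $O(s)$ is at most $A$ for $T\ge T_0$.

**Part (d).** Here $H_t=1-\sqrt{p_{t,i}}\le\sum_{j\ne i}N_j(t)/t$. Write $n_j=N_j(T)$. Then
$$\sum_t\epsilon_tH_t\le s\sum_{j\ne i}\sum_{t\ge1}t^{-3/2}\min\{t,n_j\}\le4s\sum_{j\ne i}\sqrt{n_j}.$$
Also $\sqrt T\sum_jh_j(T)\le2\sum_{j\ne i}\sqrt{n_j}$. So (13) and (7) give $T\,r(T)\le72s\sum_{j\ne i}\mathbb E\sqrt{n_j}+c\Gamma$. Double this inequality and subtract $T\,r(T)\ge\sum_j\Delta_j\mathbb En_j$, which holds by (5). We obtain
$$T\,r(T)\le\sum_{j\ne i}\mathbb E\big[144s\sqrt{n_j}-\Delta_jn_j\big]+c\Gamma\le c\sum_{j\ne i}\frac{s^2}{\Delta_j}+c\Gamma.\qquad\square$$

## C Preliminaries for Theorems 4 and 6

Both lower bounds use the same instances. Take positive integers $k,\ell$ and a real $a>0$ with $k\ell\le K/2$ and $ka\le1/2$. Choose $k$ disjoint *blocks* of $\ell$ arms among the first $K-1$ arms. An instance $z$ *marks* at most one arm in each block. A block with no marked arm is *empty*.

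The loss is $L_\theta(p)=\frac\mu2\|p\|^2-\langle\theta,p\rangle$, where
$$\theta_j=\mu\big(\eta+a\mathbf 1\{j\text{ is marked}\}\big)\quad(j<K),\qquad\theta_K=\mu\big(1-(K-1)\eta-ka\big).$$
Since $K\eta\le1/2$, we have $\theta_K\ge\mu\eta$.

If $k_0$ blocks are empty, the vector $q_j=\theta_j/\mu+k_0a/K$ lies in $\mathcal P$, and all coordinates of $\nabla L_\theta(q)$ are equal. So $q$ is the minimizer, $\rho(p)=\frac\mu2\|p-q\|^2$, and $L_\theta\in\mathcal L_\eta$. For $j<K$,
$$q_j\le\eta+a/2\ \text{ if $j$ is unmarked},\qquad q_j\ge\eta+a\ \text{ if $j$ is marked}.\tag{16}$$
For a threshold $x>0$, let $E_j$ be the event $N_j(T)\ge Tx$. If the block of $j$ is empty in $z$, let $z+j$ be the instance obtained by marking $j$. This changes only $\theta_j$, by $\mu a$.

**Lemma 10.** *For every $\nu>0$ there are admissible $k,\ell,a,x$ satisfying*
$$\mu a\sqrt{Tx}\le\nu,\qquad\mu a\le\max\big\{\nu\sqrt{K/T},\ (\mu\nu^2/T)^{1/3}\big\},\tag{17}$$
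*with the following property. If an algorithm satisfies*
$$\mathbb P_{z+j}(E_j)\le\mathbb P_z(E_j)+\tfrac12\tag{18}$$
*for all such pairs $(z,j)$, then its error on some instance is at least $c\min\{\Psi(\nu),\mu\}$.*

**Proof:** Draw the blocks independently. Each is empty with probability $1/2$, and otherwise has a uniformly chosen marked arm. We bound the error averaged over this prior. Let $\alpha_j$ be the probability of $E_j$ given that the block of $j$ is empty. Averaging (18) over the other blocks gives
$$\mathbb P(E_j^c\mid j\text{ is marked})\ge\tfrac12-\alpha_j.\tag{19}$$
Put $\xi=\min\{(\nu/\mu)\sqrt{K/T},\,1\}$, so that $\mu\xi\ge\min\{\Psi(\nu),\mu\}$.

*Case i) $\xi\le432/K$.* Take $\ell=1$, $k=\lfloor K/2\rfloor$ and
$$a=\min\Big\{\frac{\nu}{\mu\sqrt{2\eta T}},\ \Big(\frac{\nu^2}{2\mu^2T}\Big)^{1/3},\ \frac1K\Big\},\qquad x=\eta+\frac{3a}4.$$
Then $\mu^2a^2T(\eta+a)\le\nu^2$, and (17) holds.

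Consider an arm $j$ in a block. By (16), $|p_{T,j}-q_j|\ge a/4$ if $j$ is unmarked and $E_j$ occurs, or if $j$ is marked and $E_j$ fails. By (19), one of these happens with probability at least $\frac12\alpha_j+\frac12(\frac12-\alpha_j)=\frac14$. The average error is therefore at least
$$\frac k4\cdot\frac{\mu a^2}{32}\ge c\min\Big\{\frac{K\nu^2}{\mu\eta T},\ \frac{K\nu^{4/3}}{\mu^{1/3}T^{2/3}},\ \frac\mu K\Big\}.$$
This suffices because $\mu/K\ge\mu\xi/432$.

*Case ii) $\xi>432/K$.* Take $a=\xi/6$, $x=36/K$, $k=\lfloor1/(2a)\rfloor$ and $\ell=\lfloor K/(2k)\rfloor$. Then (17) holds, and
$$x\le a/2,\qquad \frac1{4a}\le k\le\frac K{144},\qquad \frac K4\le k\ell\le\frac K2.$$
At most $1/x$ of the events $E_j$ can occur together, and $\alpha_j\le2\mathbb P(E_j)$. Summing over the arms in the blocks gives $\sum_j\alpha_j\le2/x=K/18\le k\ell/4$. By (19),
$$\sum_j\mathbb P(E_j^c\mid j\text{ is marked})\ge k\ell/4.$$
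Each of these arms is marked with probability $1/(2\ell)$. If it is marked and $E_j$ fails, then $q_j-p_{T,j}\ge a/2$. The average error is therefore at least
$$\frac1{2\ell}\cdot\frac{k\ell}4\cdot\frac{\mu a^2}8\ge\frac{\mu a}{256}=\frac{\mu\xi}{1536}.\qquad\square$$

## D Proof of Theorem 4

Let $t_1=T^{1/4}\ge2$. Apply Lemma 10 with $\nu^2=\sigma^2\log t_1$, and write $\beta=\mu a$. Since $K\le\sqrt T$ and $\mu\le\sigma T^{1/4}$, the second part of (17) gives $\beta^2\le\max\{\nu^2,\sigma^2\}/t_1^2$. Hence
$$\beta^2t_1\le\sigma^2\,\frac{\max\{\log t_1,1\}}{t_1}\le\frac{\sigma^2}2.\tag{20}$$

**The feedback.** At $t=1$, report the true gradient plus independent $\mathcal N(0,\sigma^2/2)$ noise in each coordinate. For $t\ge2$, report the true gradient with one exception. If $j$ is marked and $N_j(t)<Tx$, report $\nabla_jL_\theta(p_t)+\beta$, the value that coordinate would have if $j$ were unmarked.

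**It satisfies (3).** At $t=1$, this follows from $\mathbb P(|\mathcal N(0,1)|>y)\le e^{-y^2/2}$. For $t\ge2$, it suffices to show that $\beta^2N_j(t)\le\sigma^2\log t$ whenever $N_j(t)<Tx$.

- If $t\ge t_1$, then $\beta^2N_j(t)\le\nu^2\le\sigma^2\log t$ by (17).
- If $2\le t<t_1$, then $\beta^2N_j(t)\le\sigma^2/2\le\sigma^2\log t$ by (20).

**It implies (18).** Couple the runs on $z$ and $z+j$ so that the algorithm uses the same internal randomness. The laws of the first reports have Kullback–Leibler divergence $\beta^2/\sigma^2\le1/4$. By Pinsker's inequality, they can be coupled to agree with probability at least $1/2$.

When they agree, the two runs pull the same arms up to and including the round in which $N_j$ first reaches $Tx$. So $E_j$ occurs in both runs or in neither. This proves (18).

Finally, $\nu=\frac12\sigma\sqrt{\log T}$, so $\Psi(\nu)\ge\frac14\Psi(\sigma\sqrt{\log T})$. Lemma 10 completes the proof. $\square$

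## E Proof of Theorem 5

Let $\mathrm{err}_j(n)$ be the absolute error of the mean of the first $n$ samples of arm $j$. Define
$$X_j(n)=\big(b(n)+\mathrm{err}_j(n)-2\tau\big)_+,\qquad Z_j=\sup_{n\ge1}\big(\mathrm{err}_j(n)-b(n)\big)_+.$$

**Lemma 11.** $\ \sum_{n\ge1}\mathbb EX_j(n)\le c\,\tau n_0$ *and* $\ \mathbb EZ_j^2\le c\,\tau^2$.

**Proof:** Recall that $\sigma^2=\tau^2n_0$. For $n\le n_0$ we have $\mathbb EX_j(n)\le b(n)+\sigma/\sqrt n$, and these terms sum to at most $6\tau n_0$. For $n>n_0$ we have $b(n)\le\tau$, so $X_j(n)\le\mathrm{err}_j(n)^4/\tau^3$. This has mean at most $c\tau n_0^2/n^2$, and these terms sum to at most $c\tau n_0$.

For the second bound, let $n$ range over $1,2,4,\dots$ and put $V_n=\max_{n\le n'<2n}\mathrm{err}_j(n')$. Doob's maximal inequality and the sub-Gaussian moment bounds give $\mathbb EV_n^8\le c\sigma^8/n^4$ and $\mathbb EV_n^2\le c\sigma^2/n$. Since $Z_j^2\le\sum_n(V_n-b(2n))_+^2$,
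$$\mathbb EZ_j^2\le\sum_{n<n_0}\frac{\mathbb EV_n^8}{b(2n)^6}+\sum_{n\ge n_0}\mathbb EV_n^2\le c\tau^2\Big(\sum_{n<n_0}\sqrt{\frac n{n_0}}+\sum_{n\ge n_0}\frac{n_0}n\Big)\le c\tau^2.\qquad\square$$

Integrating (4) along the segment from $q$ to any $v\in\mathcal P$ gives
$$\rho(v)\le L_{\hat\theta}(v)-L_{\hat\theta}(q)+\sum_j|\hat\theta_j-\theta_j|\,|v_j-q_j|.\tag{21}$$
Put $n_1=(\sigma T/\mu)^{2/3}$. The second term of $\Psi(\sigma)$ equals both $K\sigma^2/(\mu n_1)$ and $K\sigma\sqrt{n_1}/T$. The minimum of its second and third terms is thus $K\sigma\sqrt{n^\star}/T$.

**Case i) $\eta T\ge n_0$.** As $\eta T<T/K$, we have $n^\star=n_1\le\eta T$. So $\Psi(\sigma)$ equals its first term.

The point $q$ is feasible in the definition of $v$. By (21) and (5), $\rho(v)\le\|\hat\theta-\theta\|\sqrt{2\rho(v)/\mu}$. Hence
$$\mathbb E\rho(v)\le\frac2\mu\,\mathbb E\|\hat\theta-\theta\|^2\le\frac{2K\sigma^2}{\mu\lfloor\eta T\rfloor}\le4\Psi(\sigma).$$
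Since $\sum_j(v_j-p_{T,j})_+\le K/T$, the second part of (2) gives $\rho(p_T)\le\rho(v)+KG/T$.

**Case ii) $\eta T<n_0$.** At the end, $N_j(T)\ge U_j$ for all $j$. So $Tp_T=\sum_kv_k+Kw$ for some $w\in\mathcal P$, and convexity gives
$$T\rho(p_T)\le\sum_k\rho(v_k)+KG.$$
Consider one step $v=v_k$, with counts $N_j$ at its start. Write $b_j=b(N_j)$ and $\mathrm{err}_j=\mathrm{err}_j(N_j)$. The choice of $v$ and (21) give
$$\rho(v)\le\sum_j\big[(b_j+\mathrm{err}_j)(v_j-q_j)_++(\mathrm{err}_j-b_j)(q_j-v_j)_+\big]\le\sum_jX_j(N_j)v_j+Q,$$
where $Q=\sum_j[2\tau(v_j-q_j)_++Z_j(q_j-v_j)_+]$. We bound $Q$ in two ways, the second using (5):
$$Q\le2\tau+\sum_jq_jZ_j,\qquad Q\le\frac{\rho(v)}2+\frac1\mu\sum_j(4\tau^2+Z_j^2).$$

Every step that starts with $N_j=n$ starts with $U_j\in[n-1,n)$. These steps therefore add at most $2$ to $U_j$ in total. Summed over all steps, the terms $X_j(N_j)v_j$ for arm $j$ contribute at most $2\sum_nX_j(n)$. Lemma 11 now gives
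$$r(T)\le\frac{cK\sigma\sqrt{n_0}}T+c\min\Big\{\frac\sigma{\sqrt{n_0}},\ \frac{K\sigma^2}{\mu n_0}\Big\}+\frac{KG}T.$$
The minimum is at most $K\sigma\sqrt{n^\star}/T$: use its first entry if $n^\star=T/K$, and its second if $n^\star=n_1$. Hence
$$r(T)\le\frac{cK\sigma(\sqrt{n^\star}+1)}T+\frac{KG}T.$$
If $n^\star<1$, this is at most $cK(G+\sigma)/T$. If $n^\star\ge1$, then $\eta T<n_0\le2n_1$. The first term of $\Psi(\sigma)$ is then at least half the second, so $K\sigma\sqrt{n^\star}/T\le2\Psi(\sigma)$. $\square$

## F Proof of Theorem 6

The quadratic family satisfies (4). Apply Lemma 10 with $\nu=\sigma$.

The event $E_j$ is decided before the $\lceil Tx\rceil$-th sample of arm $j$ is observed. It is therefore a function of the first $\lceil Tx\rceil-1$ samples of arm $j$, the samples of the other arms, and the algorithm's internal randomness.

Under $z$ and $z+j$, only the law of the samples of arm $j$ differs. By (17), the Kullback–Leibler divergence between the two joint laws is at most $Tx(\mu a)^2/(2\sigma^2)\le1/2$. Pinsker's inequality gives (18), and Lemma 10 gives the theorem. $\square$
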